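\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SDP}{\mathrm{SDP}(\Lambda)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Must Message Passing Escape Saddle Points\\ to Solve Max-CSP Relaxations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Yau, Karalias, Lu, Xu and
Jegelka that message passing on the constraint graph solves the semidefinite
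relaxation of a Max-CSP of size $\Phi$ to error $\epsilon$ in
$O(\epsilon^{-4}\Phi^4)$ iterations. We keep their loss and their messages, and
replace their random perturbation by a vanishing pull toward the initial
embeddings. The iterates then stay in a region of positive curvature, so there
are no saddle points to escape. The algorithm is deterministic, takes
$O(\epsilon^{-2}\Phi^3)$ iterations for fixed arity, and is exactly an OptGNN of
width at most $2\Phi$. A separate short argument gives the original iteration
bound for the original Gaussian update rule, with retuned parameters and a
larger polynomial embedding dimension.
\end{abstract}

\section{Introduction}

Maximum constraint satisfaction problems (Max-CSPs) include Max-Cut, Max-3-SAT
and many other basic problems of combinatorial optimization. One semidefinite
program (SDP) approximates all of them as well as polynomial time allows, under
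the Unique Games Conjecture \citep{raghavendra}. \citet{yau} brought this fact to
bear on graph neural networks. Their main theorem says that a message passing
algorithm solves such an SDP, and their architecture, OptGNN, is a learnable
version of that algorithm.

Their algorithm is noisy gradient descent on a nonconvex penalized loss, and its
analysis rests on three outside results. The first shows that noise escapes
saddle points \citep{jin}. The second turns approximate second-order
stationarity into approximate optimality \citep{bbjn}. The third shows that the
SDP tolerates small constraint violations \citep{rs}. Applying them takes further
Lipschitz estimates for both the gradient and the Hessian. Most of this effort
goes into saddle points, which raises a question:

\emph{Can message passing reach the optimum of the relaxation without ever
meeting a saddle point?}

It can, if each node is pulled weakly toward its initial embedding. With a pull
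of strength $\alpha$, stationarity reads $SV=\alpha I$, where $V$ holds the
embeddings and $2S$ is a lower bound on the Hessian. This equation, even when it
holds only approximately, forces $S$ to be invertible. For large $\alpha$ the
matrix $S$ is positive definite. As $\alpha$ decreases no eigenvalue can cross
zero, so it stays positive definite.

The paper contains three results.
\begin{itemize}
\item We prove the main theorem of \citet[Theorem 3.1]{yau} with fewer iterations
and no failure probability (Theorem~\ref{thm:informal}). The proof is one
induction and two elementary estimates. It uses none of the three results above.
\item We show that an OptGNN of width at most $2\Phi$ runs this algorithm exactly,
without noise injections (Corollary~\ref{cor:gnn}).
\item The formal version of their theorem \citep[Theorem C.1]{yau} names their own
algorithm, which differs from ours in its initialization and perturbation. We
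also prove its iteration and error bounds for their random initialization and
Gaussian update rule (Theorem~\ref{thm:gauss}). There we choose the numerical
parameters afresh, and the dimension is a larger polynomial than their
$\Phi\log(1/\delta)$. We do not obtain Gaussian noise and linear dimension
together. The first two results do not depend on this one.
\end{itemize}

\section{Background and Related Work}

\textbf{Factorized SDPs.}
Optimizing over a factor $V$ of $X=VV^\top$ is the method of \citet{bm}. It is a
standard fact in that literature that a stationary factor with a positive
semidefinite slack matrix is optimal, and we use an approximate form of it.
Polynomial-time guarantees for the method typically pass through second-order
stationary points \citep{bbjn,cm}. The closest work to ours is \citet{yau}, from
which we take the relaxation, the loss, and the observation that the gradient is
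a sum of messages.

\textbf{Anchoring and path following.}
A vanishing pull toward a fixed point is the iteration of \citet{halpern}, who
studied it for nonexpansive maps. In graph networks the same term is called an
initial residual connection \citep{gcnii}. Our induction follows the pattern of
short-step interior point methods \citep{renegar,monteiro}, where preserving
definiteness through invertibility and continuity is a familiar device. The path
we follow belongs to the regularizer $\Tr X^{1/2}$, which \citet{alo} used for
spectral sparsification. Repairing a nearly feasible point by mixing it with a
strictly feasible one is also standard, and is close in spirit to the smoothing
step of \citet{rs}. Our contribution is to combine these ideas so that plain
gradient steps on the factor follow the path. The view of Gaussian noise as an
entropy, or log-determinant, term in Appendix~\ref{app:gauss} comes from
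Wasserstein gradient flows \citep{jko,lambert}.

\textbf{Other SDP solvers.}
\citet{steurer} solves Raghavendra's relaxation in near-linear time, using the
matrix multiplicative weights framework of \citet{ak}. That method is much
faster, but it works with matrix exponentials and a separation oracle rather
than with the gradient messages from which OptGNN is built. \citet{qm} emulate a
primal-dual SDP solver by a higher-order network with a state for each matrix
entry.

\section{Optimal Approximation Algorithms with Anchored Message Passing}

We explain the idea on Max-Cut, state the result for Max-CSPs, and then turn to
OptGNN. Embeddings are the rows of $V$. We write $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the Euclidean (for matrices, Frobenius) inner product and norm.

\subsection{Solving Max-Cut with an Anchor}

Up to an additive constant, the penalized Max-Cut relaxation on a graph with $m$
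edges is
$\frac1{2m}\sum_{ij\in E}\ip{v_i}{v_j}+\rho\sum_i(\|v_i\|^2-1)^2$.
Its gradient is $2GV$, where $G$ is a multiple of the adjacency matrix plus a
diagonal matrix that depends on $V$. A stationary point is optimal if
$G\succeq0$, but the equation $GV=0$ does not exclude negative eigenvalues.

Now start node $i$ at the basis vector $e_i$ and add $\alpha\|v_i-e_i\|^2$ to the
loss. The update becomes
\[
v_i\gets v_i-\eta\Big(\frac1{2m}\sum_{j\sim i}v_j+4\rho(\|v_i\|^2-1)v_i
+2\alpha(v_i-e_i)\Big).
\]
The messages are the same as before. The stationarity equation is now
$(G+\alpha I)V=\alpha I$, which keeps the eigenvalues of $G+\alpha I$ away from
zero. Nothing in this observation is specific to Max-Cut.

\subsection{Anchored Message Passing for Max-CSPs}

As in \citet{yau}, we work with Boolean variables and treat larger alphabets
afterwards (Lemma~\ref{lem:alphabet}). An instance $\Lambda$ has $m$ predicates
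$P_z:\{\pm1\}^z\to[0,1]$, each on a scope $z$ of at most $k$ variables. Put
$Q=2^k$ and $\Phi=mQ$. The nodes of the \emph{constraint graph} are the subsets
of the scopes, so there are $N\le\Phi$ of them. Two nodes are adjacent if they
lie in a common scope. Node $g$ carries a vector $v_g$, and $X=VV^\top$ is the
Gram matrix.

Write $P_z(x)=\sum_{s\subseteq z}y_{z,s}\prod_{i\in s}x_i$. The negated average
payoff is represented by the symmetric matrix $C$ with
\[
\ip CX=-\frac1m\sum_z\sum_{s\subseteq z}\frac{y_{z,s}}{2^{|s|}}
\sum_{g\subseteq s}X_{g,s\setminus g}.
\]
Let $\cA$ be the linear map that sends a symmetric matrix $Y$ to the vector with
the following coordinates:
\begin{itemize}
\item $Y_{gg}$, for each node $g$;
\item $Y_{gg'}-Y_{hh'}$, for each predicate $P_z$ and each ordered quadruple
$g,g',h,h'\subseteq z$ with $g\triangle g'=h\triangle h'$.
\end{itemize}
The relaxation of \citet[SDP 1]{yau} asks that the coordinates of $\cA(X)$ of the
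first kind be $1$ and those of the second kind be $0$. The identity matrix meets
these conditions, so the relaxation is
\begin{equation}\label{eq:sdp}
\SDP=\min\{\ip CX:\ \cA(X-I)=0,\ X\succeq0\}.
\end{equation}
The feasible set is compact, so the minimum is attained. We call $V$ an
\emph{$\epsilon$-approximate solution} if
\begin{equation}\label{eq:goal}
\|\cA(VV^\top-I)\|\le\epsilon/2
\qquad\text{and}\qquad
|\ip C{VV^\top}-\SDP|\le\epsilon .
\end{equation}
The first condition bounds the Euclidean norm of the whole vector of violations,
so each constraint holds to error $\epsilon$. The second refers to the average
payoff, which is the normalization that \citet{yau} use in their definition of
the problem and in their proof.

\begin{definition}[Penalized and anchored losses]
For $\rho,\alpha>0$, let
\[
\cL(V)=\ip C{VV^\top}+\rho\|\cA(VV^\top-I)\|^2,
\qquad
F_\alpha(V)=\cL(V)+\alpha\|V-I\|^2 ,
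\]
where $V\in\R^{N\times N}$ in the second formula.
\end{definition}

The function $\cL$ is the loss of \citet{yau}, with their penalty parameter equal
to $m\rho$. Its gradient is
\[
\nabla\cL(V)=2G(V)V,\qquad G(V)=C+2\rho\,\cA^*\cA(VV^\top-I).
\]

\begin{algorithm}[h]
\caption{Anchored message passing for Max-CSP}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\rho\gets 8/\epsilon$, \quad $\eta\gets 1/(150\rho Q\Phi)$, \quad
$T\gets\lceil 78N^2/(\eta\epsilon)\rceil$, \quad $V_0\gets I$
\FOR{$t=0,1,\dots,T-1$}
\STATE $V_{t+1}\gets V_t-\eta\nabla\cL(V_t)-2\eta\alpha_t(V_t-V_0)$,
\quad where $\alpha_t=\big(\frac14+\frac{\eta t}{26N}\big)^{-1}$
\ENDFOR
\STATE \textbf{return} $V_T$
\end{algorithmic}
\end{algorithm}

The entry $G_{gg'}$ vanishes unless $g$ and $g'$ share a scope, and it depends
only on the predicates and vectors of the scopes they share. So node $g$ updates
by a cubic polynomial in its own vector, its neighbors' vectors and a stored copy
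of its initial vector. One iteration costs $O(Q^2)$ vector operations per
predicate. For fixed $k$ this is $O(\Phi)$ in total, as in \citet{yau}, who
evaluate the same gradient.

\begin{theorem}[Informal]\label{thm:informal}
For a Max-$k$-CSP instance of size $\Phi$, deterministic message passing on the
constraint graph finds an $\epsilon$-approximate solution of \eqref{eq:sdp} in
$O(\epsilon^{-2}\Phi^3)$ iterations. Each iteration takes $O(\Phi)$ operations on
vectors of dimension at most $\Phi$. Theorem~\ref{thm:main} is the precise
statement.
\end{theorem}

\subsection{OptGNN for Max-CSP}

\begin{definition}[OptGNN \citep{yau}]
A layer of width $w$ maps $U\in\R^{N\times w}$ to $[U,\nabla\cL(U)]\,M$, where
$M\in\R^{2w\times w}$ is the weight matrix of the layer. The output embeddings of
an OptGNN are obtained by composing such layers.
\end{definition}

These layers have no source of noise, but they can carry a copy of their input.
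That is all Algorithm~\ref{alg:main} needs.

\begin{corollary}\label{cor:gnn}
For fixed $k$, an OptGNN of width $2N$ and depth $O(\epsilon^{-2}\Phi^3)$ maps the
input $[I,I]$ to an $\epsilon$-approximate solution of \eqref{eq:sdp}. Its weights
depend only on $N$, $m$, $k$ and $\epsilon$.
\end{corollary}

\section{Conclusion}

An anchor to the initial embeddings reduces the convergence of message passing to
the contraction of a gradient step under positive curvature. The argument needs
an anchor of rank $N$, so it says nothing about the narrow embeddings used in
practice. It would be interesting to know what a low-rank anchor can guarantee.

\appendix

\section{Optimality of Anchored Message Passing for Max-CSP}

We prove the theorem first and then the two estimates it uses.
Lemma~\ref{lem:penalty} says that a small loss gives an approximate solution, and
Lemma~\ref{lem:hessian} bounds the Hessian.

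\begin{theorem}\label{thm:main}
For $0<\epsilon\le1$, Algorithm~\ref{alg:main} returns a matrix satisfying
\eqref{eq:goal} after $T\le10^5\,Q\Phi^3\epsilon^{-2}$ iterations. In particular
$T\le10^5\,\Phi^4\epsilon^{-4}$, whatever the arity.
\end{theorem}

\begin{proof}
The bound on $T$ follows from line 1 of the algorithm and $N,Q\le\Phi$.

Put $S_\alpha(V)=G(V)+\alpha I$. Since $\cL$ is a quadratic function of $VV^\top$,
we have the exact expansion
\begin{equation}\label{eq:expand}
\begin{split}
F_\alpha(V+D)={}&F_\alpha(V)+\ip{\nabla F_\alpha(V)}D+\ip{S_\alpha(V)D}D\\
&+\rho\|\cA(VD^\top+DV^\top+DD^\top)\|^2,
\end{split}
\end{equation}
where
\begin{equation}\label{eq:grad}
\nabla F_\alpha(V)=2\big(S_\alpha(V)V-\alpha I\big).
\end{equation}
Call $V$ \emph{$\alpha$-centered} if
\[
S_\alpha(V)\succ0\qquad\text{and}\qquad\|\nabla F_\alpha(V)\|\le\alpha/2 .
\]
We show by induction that $V_t$ is $\alpha_t$-centered. At $t=0$ we have
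$\alpha_0=4$, $S_4(I)=C+4I$ and $\nabla F_4(I)=2C$, so the claim follows from
$\|C\|\le1$ (Lemma~\ref{lem:penalty}(a)). Suppose now that $V=V_t$ is
$\alpha$-centered for $\alpha=\alpha_t\le4$.

\paragraph{A centered point has small loss.}
Take any $U\in\R^{N\times N}$, and put $a=\|U-I\|$ and $b=\|V-I\|$. The last two
terms of \eqref{eq:expand} are nonnegative, so
$F_\alpha(U)\ge F_\alpha(V)-\frac\alpha2(a+b)$. Since $\frac b2-b^2\le\frac1{16}$,
\begin{equation}\label{eq:compare}
\cL(V)\le\cL(U)+\alpha\big(a^2+\tfrac a2+\tfrac b2-b^2\big)
\le\cL(U)+\alpha\big(\|U-I\|+\tfrac14\big)^2 .
\end{equation}
The choice $U=I$ gives $\cL(V)\le\Tr C+\frac14\le\frac14$. By
Lemma~\ref{lem:penalty}(c), the rows of $V$ have norm at most $\sqrt2$.

\paragraph{The step contracts the gradient.}
Let $W$ be any point of the segment from $V$ to
$V_{t+1}=V-\eta\nabla F_\alpha(V)$. The segment has length at most
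$2\eta<\frac12$, so the rows of $W$ have norm at most $2$ and $\|W\|\le2\sqrt N$.
By Lemma~\ref{lem:hessian}, the Hessian of $F_\alpha$ on the segment has operator
norm at most $2+144\rho Q\Phi+2\alpha\le1/\eta$. Hence
$\|\nabla F_\alpha(W)\|\le2\|\nabla F_\alpha(V)\|\le\alpha$.

Let $u$ be a unit eigenvector of $S_\alpha(W)$, with eigenvalue $\theta$. By
\eqref{eq:grad}, $\|\theta u^\top W-\alpha u^\top\|\le\alpha/2$. Therefore
$|\theta|\,\|W\|\ge\alpha/2$, and
\[
|\theta|\ge\lambda:=\frac{\alpha}{4\sqrt N}.
\]
The least eigenvalue of $S_\alpha(W)$ is continuous in $W$ and positive at $W=V$.
So $S_\alpha(W)\succeq\lambda I$ on the whole segment.

By \eqref{eq:expand}, the Hessian of $F_\alpha$ then has its spectrum in
$[2\lambda,1/\eta]$ on the segment, and so does its average $\bar H$ over the
segment. Since
$\nabla F_\alpha(V_{t+1})=(\mathrm{Id}-\eta\bar H)\nabla F_\alpha(V)$,
\[
\|\nabla F_\alpha(V_{t+1})\|\le(1-2\eta\lambda)\frac\alpha2
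=\frac\alpha2-\frac{\eta\alpha^2}{4\sqrt N}.
\]

\paragraph{The contraction pays for lowering $\alpha$.}
Let $\beta=\alpha-\alpha_{t+1}$. The schedule gives
$\beta=\eta\alpha\alpha_{t+1}/(26N)\le\eta\alpha^2/(26N)<\lambda$. Thus
$S_{\alpha_{t+1}}(V_{t+1})\succeq(\lambda-\beta)I\succ0$. Lowering $\alpha$
changes the gradient by a matrix of norm $2\beta\|V_{t+1}-I\|\le6\beta\sqrt N$, so
\[
\|\nabla F_{\alpha_{t+1}}(V_{t+1})\|
\le\frac\alpha2-\frac{26}{4}\beta\sqrt N+6\beta\sqrt N
\le\frac{\alpha-\beta}2=\frac{\alpha_{t+1}}2 .
\]
This completes the induction.

Finally, apply \eqref{eq:compare} to $V_T$, with $U$ the positive semidefinite
square root of an optimal $X$. Then $\cL(U)=\SDP$ and
$\|U-I\|^2=2N-2\Tr U\le2N$. Since $\alpha_T\le26N/(\eta T)\le\epsilon/(3N)$,
\[
\cL(V_T)\le\SDP+3N\alpha_T\le\SDP+\epsilon .
\]
Lemma~\ref{lem:penalty}(c) now gives \eqref{eq:goal}.
\end{proof}

The next lemma relates the penalized problem to the constrained one. It rests on
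the strict feasibility of $I$.

\begin{lemma}\label{lem:penalty}
Let $0<\epsilon\le1$ and $\rho=8/\epsilon$. Let $V$ be any matrix with $N$ rows,
and put $X=VV^\top$ and $r=\|\cA(X-I)\|$.
\begin{enumerate}
\item[(a)] $\|C\|\le1$ and $-1\le\SDP\le\Tr C\le0$.
\item[(b)] $\ip CX\ge\SDP-2r$.
\item[(c)] If $\cL(V)\le1$, then the rows of $V$ have norm at most $\sqrt2$. If
$\cL(V)\le\SDP+\epsilon$, then $V$ satisfies \eqref{eq:goal}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $C$ is an average of $m$ matrices, one for each predicate. Each has
squared norm $\sum_s2^{-|s|}y_{z,s}^2$, which is at most $1$ by Parseval's
identity. On the subsets of a scope $z$, a feasible matrix has entries
$c(g\triangle g')$ for some function $c$ with $c(\emptyset)=1$. The characters of
$\{\pm1\}^z$ diagonalize this block, with eigenvalues
$\sum_sc(s)\prod_{i\in s}x_i\ge0$. Dividing these by $2^{|z|}$ gives a
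probability distribution on $x$ whose moments are the numbers $c(s)$. So
$\sum_sy_{z,s}c(s)$ is an expectation of $P_z$ and lies in $[0,1]$. Every feasible
matrix, including $I$, therefore has objective value in $[-1,0]$.

(b) Define a symmetric matrix $E$ as follows. Put $E_{gg}=1-X_{gg}$. Put
$E_{gg'}=X_{g\triangle g',\emptyset}-X_{gg'}$ when $g\ne g'$ share a scope, and
$E_{gg'}=0$ otherwise. Then $\cA(X+E-I)=0$. Up to sign, the nonzero entries of $E$
are distinct coordinates of $\cA(X-I)$, so $\|E\|\le r$. Hence $(X+E+rI)/(1+r)$ is
feasible, and (a) gives
\[
\ip CX\ge(1+r)\,\SDP-\ip CE-r\Tr C\ge\SDP-2r .
\]

(c) By (b), $\rho r^2-2r\le\cL(V)-\SDP$. If $\cL(V)\le1$, then $8r^2-2r\le2$. So
$r\le1$ and $X_{gg}\le2$. If $\cL(V)\le\SDP+\epsilon$, then
$(4r+\epsilon)(2r-\epsilon)\le0$. So $r\le\epsilon/2$, and
$\SDP-\epsilon\le\ip CX\le\cL(V)\le\SDP+\epsilon$.
\end{proof}

\begin{lemma}[Hessian bound]\label{lem:hessian}
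Suppose that the rows of $V$ have norm at most $2$ and that $\|D\|=1$. Then
$\|\cA\|_{\mathrm{op}}^2\le3\Phi$,
\[
\|\cA(VD^\top+DV^\top)\|^2\le48Q\Phi,
\qquad\text{and}\qquad
|\nabla^2\cL(V)[D,D]|\le2+144\rho Q\Phi .
\]
\end{lemma}

\begin{proof}
Let $Y_z$ be the block of $Y$ on the subsets of $z$. Group its entries by the
value of $g\triangle g'$. Each group has at most $Q$ entries $a_i$, and
$\sum_{i,j}|a_i-a_j|^2\le2Q\sum_i|a_i|^2$. Adding the diagonal coordinates gives
\[
\|\cA(Y)\|^2\le(2Q+1)\sum_z\|Y_z\|^2\le3\Phi\max_z\|Y_z\|^2 .
\]
The blocks of $VV^\top-I$, $DD^\top$ and $VD^\top+DV^\top$ have norm at most $4Q$,
$1$ and $4\sqrt Q$ respectively. This proves the first two claims. It also bounds
the three terms of
\[
\nabla^2\cL(V)[D,D]=2\ip{CD}D+4\rho\ip{\cA(VV^\top-I)}{\cA(DD^\top)}
+2\rho\|\cA(VD^\top+DV^\top)\|^2
\]
in absolute value by $2$, $48\rho Q\Phi$ and $96\rho Q\Phi$.
\end{proof}

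This finishes the proof of the main theorem. Two consequences follow.

\begin{proof}[Proof of Corollary~\ref{cor:gnn}]
Let $U_t=[V_t,I]$, so that $U_tU_t^\top=V_tV_t^\top+I$. Since $\cA^*\cA(I)=I$, we
have $G(U_t)=G(V_t)+2\rho I$. The first $N$ columns of $\nabla\cL(U_t)$ therefore
form the matrix $B_t=\nabla\cL(V_t)+4\rho V_t$, and
\[
V_{t+1}=(1+4\eta\rho-2\eta\alpha_t)V_t+2\eta\alpha_tI-\eta B_t .
\]
So $U_t\mapsto U_{t+1}$ is an OptGNN layer. One more layer maps $[V_T,I]$ to
$[V_T,0]$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{General alphabets.}
For the alphabet $\mathbb Z_q$, put $Q=q^k$ and $\Phi=mQ$. The nodes are the
$\mathbb Z_q$-valued vectors $g$ supported in some scope, and
$P_z(x)=\sum_sy_{z,s}e^{2\pi i\,s\cdot x/q}$. The embeddings are complex, stored
as pairs of real vectors, and $X=VV^*$. Define $\cA$ with $g-g'$ in place of
$g\triangle g'$, and let $C$ be the Hermitian matrix with
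$\ip CX=-\frac1m\operatorname{Re}\sum_{z,s}y_{z,s}X_{s,0}$. Then \eqref{eq:sdp} is
the $q$-ary version of the relaxation, written in the Fourier basis.

\begin{lemma}\label{lem:alphabet}
With these definitions, Theorem~\ref{thm:main} holds for every $q$.
\end{lemma}

\begin{proof}
Read transposes as adjoints and use the real inner product
$\operatorname{Re}\Tr(A^*B)$. In Lemma~\ref{lem:penalty}(a), Parseval's identity
again gives $\|C\|\le1$, and the characters of $\mathbb Z_q^z$ diagonalize the
blocks $c(g-g')$. In Lemma~\ref{lem:penalty}(b), replace $E$ by $(E+E^*)/2$. This
does not increase its norm, and the entries of $X+E$ within each scope still
depend only on $g-g'$. All other steps are unchanged.
\end{proof}

\section{Message Passing with Gaussian Noise}\label{app:gauss}

This appendix is not used above. It treats the update rule of
\citet[Appendix C]{yau}. The rows of $V_0$ are independent uniform unit vectors in
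$\R^n$. Each iteration takes the step $V\gets V-\eta\nabla\cL(V)$, and then adds
independent $\mathcal N(0,\sigma I_n)$ noise to every row that moved by at most
$\psi$. For large $n$ the noise adds almost exactly a multiple of $I$ to the Gram
matrix, and this acts as a log-determinant barrier.

\begin{theorem}\label{thm:gauss}
Fix $k$ and let $\epsilon,\delta\in(0,1)$. There are choices of
$\rho,\eta,\psi,\sigma$ and $n=\mathrm{poly}(\Phi/\epsilon)\log(2/\delta)$ such
that, with probability at least $1-\delta$, the iterate after
$T=O(\epsilon^{-4}\Phi^4)$ steps satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Implied constants depend only on $k$, and we may assume that $\epsilon$ is below a
sufficiently small such constant. Put $\omega=\epsilon/\Phi$, so that
$N\le\epsilon/\omega$, and set
\[
\rho=8/\epsilon,\qquad h=2\eta=\omega^2,\qquad \mu=\omega\sqrt\epsilon,\qquad
\sigma=2h\mu/n,\qquad \psi=1 .
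\]
Put also $K=1+2\sqrt{15\rho\Phi}=\Theta(\omega^{-1/2})$ and $\kappa=\mu/(2K)$, and
note that $\mu\ge\omega^{3/2}$. For $X=VV^\top$ write $H(X)=\cL(V)$. This is a
convex function with gradient $G=G(V)$. Define
\[
\Psi(X)=H(X)-\mu\log\det X,\qquad \Gamma=\nabla\Psi(X)=G-\mu X^{-1},\qquad
d=\Tr(\Gamma X\Gamma).
\]
Call $X$ \emph{good} if $X\succeq\kappa I$ and $\Psi(X)\le1$.

Let $X$ be good and put $r=\|\cA(X-I)\|$. Since
$\log\det X\le\Tr(X-I)\le\sqrt N r$, Lemma~\ref{lem:penalty} gives
$\rho r^2\le2+3r$. So $r\le1$ and $\rho r^2\le5$. It follows that
\begin{equation}\label{eq:good}
X_{gg}\le2,\qquad \|G\|\le K,\qquad H(X)\le\Psi(X)+\epsilon/4 .
\end{equation}
Moreover $\|\Gamma\|_{\mathrm{op}}\le3K$, so $d\le18K^2N$ and
$h^2d/\kappa=O(\omega^{1/2})$.

\paragraph{The noise.}
From a good point, the gradient step $Y=(I-hG)V$ moves each row by at most
$hK\sqrt{2N}=O(\omega)$. So every row receives noise, and the rows of $Y$ have
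norm at most $2$. If $Z$ is the noise matrix, the next Gram matrix is
\begin{equation}\label{eq:gram}
X'=(I-hG)X(I-hG)+2h\mu I+E,\qquad E=YZ^\top+ZY^\top+(ZZ^\top-n\sigma I).
\end{equation}
Each entry of $E$ is the sum of two terms. One is a centered Gaussian of variance
$O(1/n)$. The other is $n\sigma\le1$ times an average of $n$ independent centered
products of two standard Gaussians. By the Gaussian tail bound and Bernstein's
inequality \citep{vershynin}, the entry exceeds $\tau\le1$ in absolute value with
probability at most $4e^{-\Omega(n\tau^2)}$. Concentration on the sphere gives the
same bound for the entries of $X_0-I$.

Take $\tau=\omega^6$ and $n=\Theta(\omega^{-12}\log(NT/\delta))$. By a union
bound, with probability at least $1-\delta$ we have $\|X_0-I\|\le\omega^5$, and
$\|E\|\le\omega^5$ at each of the first $T$ steps that starts from a good point.
We work on this event. In particular $X_0$ is good. If $X$ is good, then
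\eqref{eq:gram} and $\omega^5\le h\mu$ give
$X'\succeq((1-2hK)\kappa+h\mu)I=\kappa I$.

\paragraph{Descent.}
Write $\Delta=X'-X=-h(\Gamma X+X\Gamma)+R$, where $R=h^2GXG+E$. Since
$\|GXG\|\le\Tr(GXG)\le d+2\mu\Tr G$, we have
$\|R\|\le h^2d+2h^2\mu K\sqrt N+\omega^5$. Consequently
\begin{gather*}
\frac{\|R\|^2}{h\kappa}=O(\omega^{1/2})\,hd+O(h\mu\omega^{3/2}),\\
\|X^{-1/2}\Delta X^{-1/2}\|\le2h\sqrt{d/\kappa}+\|R\|/\kappa
=O(\omega^{1/4})\le\tfrac12 .
\end{gather*}
As $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,
\[
\Psi(X')-\Psi(X)\le-2hd+\ip\Gamma R+\rho\|\cA(\Delta)\|^2
+\mu\|X^{-1/2}\Delta X^{-1/2}\|^2 .
\]
We bound the last three terms in turn. The second bound uses
Lemma~\ref{lem:hessian} at $X^{1/2}$ in the direction $\Gamma X^{1/2}$:
\begin{align*}
\ip\Gamma R&\le\sqrt{d/\kappa}\,\|R\|\le hd/2+\|R\|^2/(2h\kappa),\\
\rho\|\cA(\Delta)\|^2&=O\big((h^2d+\|R\|^2)/\omega\big),\\
\mu\|X^{-1/2}\Delta X^{-1/2}\|^2&=O\big(Kh^2d+K\|R\|^2/\kappa\big).
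\end{align*}
Their sum is at most $(\frac12+O(\omega))hd+O(\|R\|^2/(h\kappa))$. For small
$\epsilon$ this gives
\begin{equation}\label{eq:descent}
\Psi(X')\le\Psi(X)-hd+\frac{h\mu}N\cdot\frac\epsilon4 .
\end{equation}

\paragraph{Optimality gap.}
Let $X^\star$ be optimal for \eqref{eq:sdp}, and put
$X^\circ=(1-\frac\epsilon8)X^\star+\frac\epsilon8I$. Then
$H(X^\circ)\le\SDP+\frac\epsilon8$ and
$\frac\epsilon8I\preceq X^\circ\preceq NI$. Put $\xi=\ip{X^{-1}}{X^\circ}$.
Convexity, Cauchy--Schwarz and the AM--GM inequality give
\begin{align*}
H(X)-H(X^\circ)&\le\ip\Gamma X-\ip\Gamma{X^\circ}+\mu N-\mu\xi\\
&\le\sqrt{2Nd}+\sqrt{N\xi d}+\mu N-\mu\xi
\le\frac{Nd}\mu+2\mu N-\frac{\mu\xi}2 .
\end{align*}
Apply $-\log x\le a/x+\log(1/a)$ with $a=\epsilon/16$ to the eigenvalues of $X$.
This gives $-\log\det X\le\xi/2+N\log(16/\epsilon)$. Since
$\mu N\le\epsilon^{3/2}$, for small $\epsilon$ we obtain
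\[
\Psi(X)\le\SDP+\frac\epsilon4+\frac{Nd}\mu .
\]
Together with \eqref{eq:descent}, this yields
\[
\Psi(X')-\SDP-\frac\epsilon2
\le\Big(1-\frac{h\mu}N\Big)\Big(\Psi(X)-\SDP-\frac\epsilon2\Big).
\]
So $X'$ is good, and by induction every iterate is good. After
\[
T=\Big\lceil\frac N{h\mu}\log\frac8\epsilon\Big\rceil
=O\big(\Phi^4\epsilon^{-7/2}\log(1/\epsilon)\big)=O(\epsilon^{-4}\Phi^4)
\]
steps we have $\Psi(X_T)\le\SDP+3\epsilon/4$. By \eqref{eq:good},
$\cL(V_T)\le\SDP+\epsilon$, and Lemma~\ref{lem:penalty}(c) gives \eqref{eq:goal}.
\end{proof}

\end{document}
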